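\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\NAoI}{\mathrm{NAoI}}

\begin{document}
\title{Analysis and Optimization of Age-Threshold CSMA\\ with a Frozen Pause Counter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ identical sources that send fresh updates of $L$ mini-slots using Carrier-Sense Multiple Access (CSMA). Each source attempts with a fixed probability $p$ and pauses after every delivery. We ask whether the pause counter should keep running while the channel is busy, as it does in age-threshold CSMA.

For the infinite-horizon Age of Information (AoI), with $L$ fixed and $N$ large, it should not. When the counter is frozen, the joint chain is exactly solvable, and we obtain its stationary law and throughput for all parameters. If $T_*N$ is the leading term of the optimal AoI of plain CSMA, then the optimal AoI with a frozen counter is $T_*N/2+\kappa N^{1/3}+O(N^{1/6})$, with $\kappa$ explicit. The optimal $p$ has order $N^{-2/3}$ rather than $1/N$. If busy periods advance the counter at all, the leading constant is strictly larger. For $L=1$, freezing lowers the constant $1.4169$ of threshold ALOHA to $e/2$ without estimating the backlog.
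\end{abstract}

\section{Introduction}
The Age of Information (AoI) is the time since the newest update held by a receiver was generated~\cite{kaul}. A simple way to reduce it in a Random Access network is to let each source pause after a delivery. Chen, Fan, Zhao, Hou and Kadota~\cite{source} analyze this rule for CSMA with $N$ sources, packet length $L$, attempt probability $p$ and pause length $H$. In their Pause-Busy states, the pause counter keeps running while other sources occupy the channel. Their sources sense the channel throughout, so they could equally well stop the counter, as IEEE 802.11 stations stop their backoff counters. Should they?

The choice may look like a change of units that retuning $H$ would absorb. However, a running counter keeps releasing sources into a congested channel, whereas a frozen counter holds them back. We show that this difference changes both the optimal AoI and the scaling of the optimal parameters. It also removes the need for a mean-field approximation.

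\vspace{0.5ex}
\noindent\textbf{Our contributions.}
All results concern symmetric generate-at-will networks and the infinite-horizon AoI. In asymptotic statements, $L$ is fixed and $N\to\infty$.
\begin{itemize}
\item We solve the joint chain of the frozen protocol for every $N$, $L$, $H$ and $p$. After a time change, its stationary law is that of a P\'olya urn (Theorem~\ref{thm:exact}).
\item We derive an AoI formula with a uniform error bound over an explicit parameter region (Theorem~\ref{thm:aoi}). A constant $p$ gives AoI of order $N$ if $H/N$ tends to a large enough limit. The AoI and the throughput collapse at two different values of this limit (Theorem~\ref{thm:phases}).
\item We find the first two terms of the AoI minimized over all $(p,H)$ (Theorem~\ref{thm:opt}). The first is exactly half that of plain CSMA. No counter that advances during busy periods, including that of~\cite{source}, attains this factor (Theorem~\ref{thm:running}).
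\end{itemize}

\vspace{0.5ex}
\noindent\textbf{Related work.}
The closest studies fall into three groups: (i) threshold protocols with a fixed attempt probability, (ii) protocols with richer access rules, and (iii) models that share our techniques.

In the first group, Yavascan and Uysal~\cite{yu} found the stationary law of threshold ALOHA~\cite{atabay}, which is the case $L=1$ with a running counter. They obtained the optimal AoI $1.4169N$, at $p\approx4.69/N$. For general $L$, the analysis in~\cite{source} is exact when $H=0$ and approximate otherwise.

In the second group, age-based thinning~\cite{sat} attains $eN/2$ for $L=1$ by adapting $p$ to a backlog estimate, and it extends to CSMA. Smaller constants are possible with an extra contention mini-slot~\cite{mista}, or with deterministic attempts that lock the sources into a collision-free schedule~\cite{eca,dester,sata,afra}. We do not improve on those constants. Our optimality statements concern the first group, in which every eligible source uses one fixed $p$.

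In the third group, deleting busy periods and working in backoff time is standard for IEEE 802.11~\cite{kumar}. Our time-changed sources are walkers in a Beta random environment~\cite{bc}, and Dirichlet invariant laws for related walks on a circle appear in~\cite{ll}. Our variance bound uses the classical comparison of conditioned and independent variables~\cite{df}. To our knowledge, the frozen pause has not been analyzed before.

Sec.~\ref{sec:model} defines the model, and Sec.~\ref{sec:framework} solves the frozen chain and derives its AoI. Sec.~\ref{sec:app} optimizes and compares the protocols. Sec.~\ref{sec:num} evaluates the constants, and Sec.~\ref{sec:sum} summarizes.

\section{Network Model}\label{sec:model}
We use the network of~\cite{source}. There are $N\ge2$ sources, all within sensing range of one another. They generate packets at will and receive immediate, error-free acknowledgments.

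\vspace{0.5ex}
\noindent\textbf{Protocol.}
Source $i$ holds a counter $c_i\in\{0,\dots,H\}$ and is \emph{active} if $c_i=0$. An \emph{opportunity} is a mini-slot at whose beginning the channel is free. At each opportunity, the active sources transmit independently with probability $p\in(0,1)$. If none transmits, the mini-slot is idle and every positive counter drops by one. Otherwise, the channel is busy for $L$ mini-slots and every counter drops by $b$, stopping at zero. If exactly one source transmitted, its packet is delivered and its counter is then set to $H$.

The parameter $b\in\{0,\dots,L\}$ is the weight given to a busy period. The protocol of~\cite{source} is $b=L$, and the \emph{frozen} protocol is $b=0$. Plain CSMA is $H=0$.

\vspace{0.5ex}
\noindent\textbf{Notation.}
Let $m$ be the number of active sources, let $(a)_k=a(a+1)\cdots(a+k-1)$, and put
\[
q=1-p,\qquad r=\frac pq,\qquad \theta=\frac1r,\qquad M=H+\theta,\qquad G=\frac NM .
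\]
The function
\[
T(x)=\frac{1+L(e^x-1)}{x},\qquad x>0,
\]
is the mean time per delivery when the number of attempts per opportunity is Poisson with mean $x$. It satisfies $T''>0$. Its minimizer $G_*\in(0,1]$ and minimum $T_*$ are given by
\[
(1-G_*)e^{G_*}=1-1/L,\qquad T_*=Le^{G_*}.
\]

\vspace{0.5ex}
\noindent\textbf{Network Age of Information.}
The age of a source resets to $L$ at a delivery and otherwise grows by one per mini-slot. Let $\NAoI$ be its expected long-run average over time and sources. Since $H$ idle mini-slots lead from any state to the all-active state $\mathbf0$, the counter chain has one recurrent class. Let $I$ be the stationary interdelivery interval of a tagged source. The Markov renewal-reward theorem gives
\begin{equation}\label{eq:naoi}
\NAoI=L-\frac12+\frac{\E I}{2}+\frac{\Var I}{2\,\E I}.
\end{equation}
The throughput is $N/\E I$ deliveries per mini-slot. For plain CSMA, \cite[Theorem~1]{source} gives $\NAoI=\theta[1+L(q^{-N}-1)]+O(1)$, whose minimum over $p$ is $T_*N+O(1)$.

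\begin{lemma}\label{lem:basic}
For all $b$, $p$ and $H$,
\[
\E I\ge NT_*\frac{\log(1+r)}{r},\qquad
\Var I\ge\frac{p^{-2}-1}{12}\ge\frac{\theta^2}{12}.
\]
\end{lemma}
\begin{proof}
With $m\ge1$ active sources, the mean time to the next opportunity divided by the success probability is
\[
\frac{q^m+L(1-q^m)}{mpq^{m-1}}=T\bigl(m\log(1+r)\bigr)\frac{\log(1+r)}r .
\]
Averaging over opportunities gives the first bound. The event $I=k$ requires a tagged attempt in one specified mini-slot, so it has probability at most $p$. Adding to $I$ an independent uniform variable on $[0,1]$ gives a density bounded by $p$. Any such density has variance at least $1/(12p^2)$.
\end{proof}

\section{Age of Information Analysis Framework}\label{sec:framework}
Throughout this section, $b=0$. We proceed in three steps: (i) changing time so that collisions drop out of the dynamics; (ii) solving the resulting chain; and (iii) controlling the fluctuations of the time change.

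\subsection{Construction of the Auxiliary Chain}
On an auxiliary time axis, attach to each set $A$ of sources an independent Poisson process of rate $r^{|A|}$. Accept a point of this process if all members of $A$ are active, and treat it as an opportunity at which exactly the sources in $A$ transmit. Accepted points occur at total rate
\[
y=(1+r)^m .
\]
The next one has label $A$ with probability $r^{|A|}/y=p^{|A|}q^{m-|A|}$, so the construction reproduces the protocol.

Because $b=0$, collisions change no counter. The counters therefore obey two rules. At the \emph{ticks} of a common rate-one Poisson process ($A=\emptyset$), all positive counters drop by one. Separately, each active source delivers and jumps to $H$ at rate $r$. This has three consequences.
\begin{enumerate}
\item[(P1)] Any subset of the sources evolves as a smaller network with the same $(p,H)$. Given the ticks and the initial state, the sources are independent.
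\item[(P2)] The auxiliary time between tagged deliveries is $S=P+W$. Here $P$ is the time of the $H$th tick, and $W$ is exponential with mean $\theta$, independent of the ticks and of the other sources. Thus $\E S=M$ and $\Var S=H+\theta^2$.
\item[(P3)] Real time jumps by $1$ at rate $1$, and by $L$ at rate $y-1$.
\end{enumerate}

\subsection{Stationary Distribution}
\begin{theorem}\label{thm:exact}
Let $b=0$, and let $n_h$ be the number of sources with counter $h$. For all $N$, $L$, $H$ and $p$, the stationary law in auxiliary time is
\begin{equation}\label{eq:pi}
\pi(c_1,\dots,c_N)=\frac{(\theta)_{n_0}\,n_1!\cdots n_H!}{(M)_N}.
\end{equation}
Moreover,
\begin{equation}\label{eq:pgf}
\E_\pi s^m=\sum_{k\ge0}\frac{(\theta)_k}{k!}\bigl(G(s-1)\bigr)^ka_k,\qquad
a_k=\prod_{j=0}^{k-1}\frac{(1-j/N)_+}{1+j/M}.
\end{equation}
With $\Phi=\E_\pi(1+r)^m$, the stationary law at opportunities is $\pi y/\Phi$, and
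\begin{equation}\label{eq:mean}
\E I=M\,[1+L(\Phi-1)].
\end{equation}
\end{theorem}
\begin{proof}
Formula~\eqref{eq:pi} is the law of $N$ draws from a P\'olya urn with initial weights $(\theta,1,\dots,1)$, so it sums to one. Stationarity is trivial for $H=0$. For $H\ge1$, the flow out of a state $c$ with $n_0=m$ is $(1+rm)\pi(c)$, where we count a tick at $\mathbf0$ as a loop.

If $n_H>0$, then $c$ is entered only through a delivery by one of those $n_H$ sources. Each predecessor has probability $\pi(c)(\theta+m)/n_H$, so the inflow is $r(\theta+m)\pi(c)=(1+rm)\pi(c)$.

If $n_H=0$, then $c$ is entered only through a tick, before which some $j$ of the $m$ active sources had counter one. By Vandermonde's identity, the inflow is
\[
\frac{\pi(c)}{(\theta)_m}\sum_{j=0}^m\binom mj(\theta)_{m-j}\,j!
=\pi(c)\frac{(\theta+1)_m}{(\theta)_m}=(1+rm)\pi(c).
\]
This proves~\eqref{eq:pi}.

In the urn, $k$ given sources are all active with probability $(\theta)_k/(M)_k$. Expanding $s^m=\sum_k\binom mk(s-1)^k$ gives~\eqref{eq:pgf}. Opportunities occur at rate $y$, which gives their stationary law. Finally, one unit of auxiliary time contains on average $1/M$ tagged deliveries and $1+L(\Phi-1)$ mini-slots, which gives~\eqref{eq:mean}.
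\end{proof}

We have $0\le1-a_k\le\binom k2(1+G)/N$. Hence, whenever $x=G(s-1)\in[0,1)$,
\begin{equation}\label{eq:approx}
0\le(1-x)^{-\theta}-\E_\pi s^m\le\frac{1+G}{2N}\,\theta(\theta+1)x^2(1-x)^{-\theta-2}.
\end{equation}
In view of the case $s=1+r$, we define
\[
T_p(G)=\frac{1+L\bigl((1-Gr)^{-\theta}-1\bigr)}{G},\qquad Gr<1 .
\]

\subsection{Interdelivery Interval}
Fix $\delta\in(0,1)$ and consider parameters satisfying
\begin{equation}\label{eq:region}
H\ge\delta N,\qquad G\ge\delta,\qquad Gr(2+r)\le1-\delta .
\end{equation}
Then $G,r\le1/\delta$ and $\theta\le M\le N/\delta$. In this subsection, $N$ is large and all constants depend only on $\delta$ and $L$.

Run the $N-1$ non-tagged sources from their own stationary law, as (P1) permits. Let $m'(t)$ be the number of them that are active, and put
\[
y'=(1+r)^{m'},\qquad g=\frac{N-1}M,\qquad \varphi=(1-gr)^{-\theta},\qquad
X(t)=\int_0^t\bigl(y'(u)-\varphi\bigr)\,du .
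\]
Choose $\eta=\eta(\delta)>0$ such that $g((1+r)^{2+\eta}-1)\le1-\delta/2$. Since $(1+r)^{2+\eta}-1\le Cr$, the first inequality in~\eqref{eq:approx}, applied to $N-1$ sources, gives
\begin{equation}\label{eq:moment}
\|y'(t)\|_{2+\eta}+\varphi\le C .
\end{equation}

\begin{lemma}\label{lem:fluct}
Under~\eqref{eq:region}, $\|X(t)\|_2\le C\sqrt N\,(1+t/N)$ for all $t\ge0$.
\end{lemma}
\begin{proof}
By stationarity and the triangle inequality, it suffices to treat $t\le H/4$. Let $\mathrm{NB}(a)$ be the negative binomial law with generating function $(1-g(s-1))^{-a}$ and mean $ag$.

\emph{An open queue.} Let $Q$ be an infinite-server queue in which each tick brings an independent $\mathrm{NB}(1)$ batch and each customer leaves at rate $r$. With $\epsilon=e^{-ru}$, the customers who arrive in $(0,u]$ and remain at time $u$ have generating function
\[
\exp\int_0^u\Bigl(\frac1{1-g(s-1)e^{-rv}}-1\Bigr)dv
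=\Bigl(\frac{1-g(s-1)\epsilon}{1-g(s-1)}\Bigr)^{\theta}.
\]
Multiplying by $(1+(s-1)\epsilon)^{Q(0)}$ gives $\E[s^{Q(u)}\mid Q(0)]$. It follows that $\mathrm{NB}(\theta)$ is stationary. In stationarity, $(1+r)^{Q}$ has mean $\varphi$, and its covariance at lag $u$ is
\[
\varphi^2\left[\Bigl(1+\frac{g(1+g)r^2\epsilon}{1-gr-gr(1+r)\epsilon}\Bigr)^{\theta}-1\right]\le Cre^{-ru},
\]
because the denominator is at least $\delta$. Therefore
\begin{equation}\label{eq:queue}
\E\Bigl(\int_0^t\bigl((1+r)^{Q(u)}-\varphi\bigr)du\Bigr)^2\le Ct .
\end{equation}

\emph{Comparison.} Take independent $\xi_0\sim\mathrm{NB}(\theta)$ and $\xi_1,\dots,\xi_H\sim\mathrm{NB}(1)$. By~\eqref{eq:pi}, the initial occupancy vector $(n_0,\dots,n_H)$ of the non-tagged sources has probability proportional to $(\theta)_{n_0}/n_0!$. It is thus distributed as $(\xi_0,\dots,\xi_H)$ conditioned on having sum $N-1=Mg$.

Let $J=\lfloor H/2\rfloor$. The density of $(n_0,\dots,n_J)$ with respect to $(\xi_0,\dots,\xi_J)$ is at most
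\[
\frac{\max_k\Pr(\mathrm{NB}(H-J)=k)}{\Pr(\mathrm{NB}(M)=Mg)}\le C .
\]
Indeed, by Stirling's formula, $\mathrm{NB}(a)$ has mass $\Theta(a^{-1/2})$ at integers within $O(1)$ of its mean, including its mode. This holds uniformly for $g\in[\delta/2,1/\delta]$, and both $H-J$ and $M$ have order $N$.

Let $\mathcal A$ be the event that $[0,H/4]$ contains at most $J$ ticks. On $\mathcal A$, no source that delivers in this interval becomes active again within it, and the $k$th tick releases exactly $n_k$ sources. So $m'$ follows the queue dynamics with initial value $n_0$ and batches $n_1,\dots,n_J$. The density bound and~\eqref{eq:queue} give $\E[X(t)^2;\mathcal A]\le Ct$.

Finally, $\Pr(\mathcal A^c)=e^{-\Omega(N)}$, and $\|X(t)\|_{2+\eta}\le CN$ by~\eqref{eq:moment}. H\"older's inequality gives $\E[X(t)^2;\mathcal A^c]=O(1)$.
\end{proof}

\begin{theorem}\label{thm:aoi}
Let $b=0$, and fix $L$ and $\delta$. Uniformly over the region~\eqref{eq:region},
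\begin{equation}\label{eq:aoi}
\NAoI=\frac N2\,T_p(G)\Bigl(1+\frac{G^2\theta^2}{N^2}\Bigr)+O\Bigl(\log N+\frac{\theta}{\sqrt N}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
Start a tagged pause at time $0$, with the other sources still in their stationary law. Let $V=|X(P)|+|X(S)|$.

\emph{Step 1: random endpoints.}
Put $\gamma=(2+\eta/2)^{-1}-(2+\eta)^{-1}>0$. For any random set $\mathcal T$ of times, the inequalities of Minkowski and H\"older and~\eqref{eq:moment} give
\begin{equation}\label{eq:holder}
\Bigl\|\int_{\mathcal T}|y'-\varphi|\,dt\Bigr\|_{2+\eta/2}\le C\int_0^\infty\Pr(t\in\mathcal T)^\gamma\,dt .
\end{equation}
Chernoff bounds give $\Pr(|P-H|\ge u)\le Ce^{-u/(2\sqrt H)}$ and $\Pr(S\ge u)\le Ce^{-u/(2M)}$.

Fix $w\ge0$ and take $\mathcal T$ to be the interval between $H+w$ and $P+w$. Then~\eqref{eq:holder} yields $\|X(P+w)-X(H+w)\|_2\le C\sqrt N$, and Lemma~\ref{lem:fluct} yields $\|X(P+w)\|_2\le C\sqrt N(1+w/N)$. Since $W$ is independent of $(X,P)$ and $\E W^2=O(N^2)$, we obtain the first bound in
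\begin{equation}\label{eq:V}
\|V\|_2\le C\sqrt N,\qquad \|V\|_{2+\eta/2}\le CN .
\end{equation}
The second follows from~\eqref{eq:holder} with $\mathcal T=[0,S]$.

\emph{Step 2: the state seen at a delivery.}
Tagged source $1$ delivers at rate $r\mathbf1\{c_1=0\}$. At its deliveries, the other sources therefore have law $\pi(\cdot\mid c_1=0)$. By~\eqref{eq:pi}, the density of this law with respect to their stationary law is
\[
Z=\frac{M\,(1+rm'(0))}{M+N-1}\le1+rm'(0).
\]
Let $\mathcal F=\{m'(0)>K(\theta+\log N)\}$. Applying~\eqref{eq:approx} with $s=1+1/(2g)\ge1+\delta/2$ gives $\E s^{m'(0)}\le2^\theta$. A large constant $K$ thus makes $\Pr(\mathcal F)$ smaller than any prescribed power of $1/N$.

Since $Z\le CN$, H\"older's inequality and~\eqref{eq:V} then give $\E[ZV^2;\mathcal F]=O(1)$. Outside $\mathcal F$, we have $Z\le C(1+r\log N)$. Consequently,
\begin{equation}\label{eq:palm}
\E[ZV^2]\le C\Delta^2,\qquad\text{where }\Delta^2=N(1+r\log N).
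\end{equation}
From now on, we use the law seen at a delivery. This does not change the law of $(P,W)$.

\emph{Step 3: return to real time.}
By (P3), $I=\int_0^S[1+L(y-1)]\,dt+U$, where $U$ is a compensated jump martingale stopped at $S$. Its second moment is
\[
\E U^2=\E\int_0^S[1+L^2(y-1)]\,dt\le L\,\E I .
\]
By~\eqref{eq:mean} and~\eqref{eq:approx}, $\E I=NT_p(G)+O(1)=\Theta(N)$. We have $y=y'$ before $P$, and $y=(1+r)y'$ between $P$ and $S$. Hence
\[
\int_0^Sy\,dt=\varphi S+X(S)+r\varphi W+r\bigl(X(S)-X(P)\bigr).
\]
Let $\tau=1+L(\varphi-1)=GT_p(G)+O(1/N)$. Since $\|rW\|_2=\sqrt2$, the bound~\eqref{eq:palm} gives $\|I-\tau S\|_2\le C\Delta$. By (P2), $\sqrt{\Var I}=\tau\theta+O(\Delta)$, so
\[
\frac{\Var I}{2\,\E I}=\frac{G^2\theta^2T_p(G)}{2N}+O\Bigl(\frac{\theta\Delta+\Delta^2}{N}\Bigr).
\]
The error is $O(\log N+\theta/\sqrt N)$. Substitution into~\eqref{eq:naoi} proves~\eqref{eq:aoi}.
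\end{proof}

\section{Application to Frozen and Running Counters}\label{sec:app}

\subsection{Network with $b=0$ and Constant $p$}
With a frozen counter, $p$ need not decrease as the network grows.

\begin{theorem}\label{thm:phases}
Let $b=0$, fix $L$ and $p$, and let $H/N\to h\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $h>r(2+r)$, then $\NAoI/N\to T_p(1/h)/2$.
\item[(ii)] If $r<h<r(2+r)$, then the throughput tends to $1/T_p(1/h)>0$, but $\NAoI\ge e^{\Omega(N)}$.
\item[(iii)] If $h<r$, then the throughput is at most $e^{-\Omega(N)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $G\to1/h$, part (i) follows from Theorem~\ref{thm:aoi}.

We claim that $\E_\pi s^m\ge e^{\Omega(N)}$ whenever $s-1>h$. Keep only the term $k=\lfloor uN\rfloor$ of~\eqref{eq:pgf}, where $0<u<1$. Since $(\theta)_k/k!\ge\theta/k$, this term is at least
\[
\frac\theta k\Bigl(G(s-1)\frac{1-u}{1+uG}\Bigr)^k ,
\]
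which grows exponentially for small fixed $u$. Taking $s=1+r$ and using~\eqref{eq:mean} proves (iii).

In case (ii), \eqref{eq:mean} and~\eqref{eq:approx} give $\E I/N\to T_p(1/h)$. For each opportunity in a tagged interdelivery interval, count the opportunities that remain in the interval, including the current one. These counts sum to at most $I^2$. Given the current state, a count has mean at least $y/(1+rm)$, the mean number of opportunities up to the first non-collision. Opportunities occur at auxiliary rate $y$ and intervals at rate $1/M$, so
\[
\E I^2\ge M\,\E_\pi\frac{y^2}{1+rm}\ge\frac{M}{1+rN}\,\E_\pi(1+r)^{2m}.
\]
The claim with $s=(1+r)^2$ and~\eqref{eq:naoi} complete the proof.
\end{proof}

In case (ii), long runs of collisions are too rare to destroy the throughput, but they dominate the age.

\subsection{Optimization of Protocol Parameters for $b=0$}
\begin{theorem}\label{thm:opt}
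Let $b=0$ and fix $L\ge1$. As $N\to\infty$,
\[
\inf_{p,H}\NAoI=\frac{T_*}2N+\kappa N^{1/3}+O(N^{1/6}),\qquad
\kappa=\frac38\,T_*G_*(4G_*)^{1/3}.
\]
Any parameters whose $\NAoI$ is within $o(N^{1/3})$ of the infimum satisfy
\[
p\sim(4G_*)^{1/3}N^{-2/3},\qquad H\sim N/G_* .
\]
\end{theorem}
\begin{proof}
Put $d=|G-G_*|$ and
\[
\psi(\theta)=\frac{G_*}{2\theta}+\frac{G_*^2\theta^2}{N^2}.
\]
This function is minimized at $\theta_N=(N^2/(4G_*))^{1/3}$, where $\frac12NT_*\psi(\theta_N)=\kappa N^{1/3}$.

Suppose first that
\begin{equation}\label{eq:good}
G\to G_*,\qquad\theta\to\infty,\qquad\theta=o(N).
\end{equation}
Then~\eqref{eq:region} eventually holds with a fixed $\delta$, and $T_p(G)=T(G)+Le^GG/(2\theta)+O(\theta^{-2})$. Using $T_*=Le^{G_*}$, Theorem~\ref{thm:aoi} becomes
\begin{equation}\label{eq:expand}
\frac{2\,\NAoI}{NT_*}=\frac{T(G)}{T_*}+\psi+O\Bigl(d\psi+\psi^2+\frac{\log N}N+\frac{\theta}{N^{3/2}}\Bigr).
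\end{equation}
Taking $\theta=\theta_N$ and $H=\lfloor N/G_*-\theta_N\rfloor$ gives $d=O(1/N)$ and an error $O(N^{-5/6})$. This proves the upper bound.

For the lower bound, take any parameters with $\NAoI\le T_*N/2+O(N^{1/3})$. We first show that they satisfy~\eqref{eq:good}. By~\eqref{eq:naoi}, $\limsup\E I/N\le T_*$. By~\eqref{eq:pgf},
\begin{equation}\label{eq:series}
\Phi=\sum_{k\ge0}\frac{G^k}{k!}\,a_k\prod_{j=0}^{k-1}\Bigl(1+\frac j\theta\Bigr).
\end{equation}
Since $M\ge\theta$, the term $k=2$ is at least $G^2/4$. Thus $\E I/N\ge1/G+G/4$, and $G$ stays in a compact subset of $(0,\infty)$.

Consider a subsequence with $G\to G_\infty$ and $\theta\to\theta_\infty\in[0,\infty]$. Each $a_k$ tends to one, so Fatou's lemma in~\eqref{eq:series} gives
\[
\liminf\frac{\E I}N\ge T(G_\infty)+\frac{LG_\infty}{2\theta_\infty}.
\]
This forces $G_\infty=G_*$ and $\theta_\infty=\infty$, and it shows that $\E I/N\to T_*$. Then~\eqref{eq:naoi} gives $\Var I=o(N^2)$, and Lemma~\ref{lem:basic} gives $\theta=o(N)$. Hence~\eqref{eq:good} and~\eqref{eq:expand} hold.

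We have $\psi=\Omega(N^{-2/3})$ and $\theta N^{-3/2}=O(\sqrt{\psi/N})$, so the error in~\eqref{eq:expand} is $o(\psi)$. It follows that $\psi=O(N^{-2/3})$, and hence $\theta=\Theta(N^{2/3})$. Since $T''>0$, we have $T(G)/T_*\ge1+\lambda d^2$ for some $\lambda>0$, and $\lambda d^2-Cd\psi\ge-C'\psi^2$. Therefore
\[
\frac{2\,\NAoI}{NT_*}\ge1+\psi(\theta)-O(N^{-5/6}),
\]
which proves the lower bound. Being within $o(N^{1/3})$ of the infimum requires $\psi(\theta)\sim\psi(\theta_N)$, and hence $\theta\sim\theta_N$. Finally, $p=1/(1+\theta)$ and $H=N/G-\theta$.
\end{proof}

The second term of $\psi$ is the cost of the random contention delay. The first comes from dependence among the sources, which are released in batches. Replacing $\pi$ by the product of its marginals would give $\Phi=(1+G/N)^N$, miss this term, and so miss the scaling $N^{-2/3}$.

\begin{remark}\label{rem:start}
\normalfont
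The infinite-horizon AoI does not depend on the initial state, but start-up does. With the optimal $p$, the first delivery from state $\mathbf0$ takes $e^{\Theta(N^{1/3})}$ opportunities on average. The counters should therefore be staggered. If they are drawn independently from the law $(\theta,1,\dots,1)/M$, then $\E y(t)\le\Phi$ at every auxiliary time $t$. To see this, note that under $\pi$ the counters are i.i.d.\ given a Dirichlet vector $D$ with this mean. Given $D$ and the ticks, (P1) shows that $y(t)$ has mean $(1+r\ell(D))^N$ for a nonnegative linear function $\ell$, so Jensen's inequality applies. We claim no finite-horizon bound on the AoI.
\end{remark}

\subsection{Network with $1\le b\le L$}
Halving the AoI requires nearly constant interdelivery intervals, and by Lemma~\ref{lem:basic} this requires $Np\to\infty$. We now show that a running counter collapses in that regime.

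\begin{theorem}\label{thm:running}
Fix $L\ge1$ and $b\in\{1,\dots,L\}$. Put $\rho=N\log(1/q)\ge Np$ and $\rho_0=140\,T_*$. If $N\ge64T_*$, $H\le2T_*N$ and $\rho\ge\rho_0$, then
\begin{equation}\label{eq:collapse}
\NAoI\ge\tfrac14Ne^{\rho/4}.
\end{equation}
Moreover,
\begin{equation}\label{eq:gap}
\liminf_{N\to\infty}\ \inf_{p,H}\frac{\NAoI}N\ge\frac{T_*}2+\frac1{24\rho_0^2T_*}>\frac{T_*}2 .
\end{equation}
\end{theorem}
\begin{proof}
Observe the chain at opportunities, and let $\nu$ be its stationary law. Let $B=\{m\le N/2\}$. Under the hypotheses of~\eqref{eq:collapse}, the success probability from any state outside $B$ is at most
\[
Npq^{N/2-1}\le\rho e^{-3\rho/8}\le\sigma:=e^{-\rho/4}.
\]
We show that $\nu(B)\le\sigma$. This is trivial if $H=0$, so let $H\ge1$.

Because $b\ge1$, every step lowers every positive counter. Hence $H$ consecutive steps without a delivery lead to $\mathbf0$. A step delivers with probability $p$ if $m=1$, and at most $1/2$ if $m\ge2$. From any state, the chain therefore visits $\mathbf0$ within $H$ steps with probability at least $\alpha=(q/2)^H$.

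Let $\mathcal E_t$ be the event that at least $N/2$ of the $H$ steps ending at time $t$ are deliveries from states outside $B$. A union bound over sets of steps gives $\Pr(\mathcal E_t)\le2^H\sigma^{N/2}$.

Suppose that the two-sided stationary chain is in $B$ at time $0$. Let $-j$ be its first entry into $B$ after its last visit to $\mathbf0$. At time $-j$, at least $N/2$ sources are paused. Each of them delivered within the last $H$ steps and after that visit, hence from a state outside $B$. So $\mathcal E_{-j}$ occurs, and the following $j$ steps avoid $\mathbf0$. By the Markov property,
\[
\nu(B)\le2^H\sigma^{N/2}\sum_{j\ge0}(1-\alpha)^{\lfloor j/H\rfloor}
=\frac{H2^H\sigma^{N/2}}{\alpha}
\le\exp\Bigl(2T_*N\log8+2T_*\rho-\frac{\rho N}8\Bigr).
\]
Each positive term in the exponent is at most $\rho N/32$, so $\nu(B)\le e^{-\rho N/16}\le\sigma$. The throughput is then at most $2\sigma$, and~\eqref{eq:naoi} gives~\eqref{eq:collapse}.

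To prove~\eqref{eq:gap}, we distinguish three cases. If $H>2T_*N$, then $I\ge H$ gives $\NAoI\ge T_*N$. If $H\le2T_*N$ and $\rho\ge\rho_0$, then~\eqref{eq:collapse} gives the same bound. Otherwise $p\le\rho_0/N$, and Lemma~\ref{lem:basic} gives
\[
\E I\ge T_*N-O(1),\qquad \Var I\ge v:=\frac{N^2/\rho_0^2-1}{12}.
\]
The function $u+v/u$ is increasing for $u\ge\sqrt v$, so~\eqref{eq:naoi} yields~\eqref{eq:gap}.
\end{proof}

\section{Numerical Results}\label{sec:num}
Table~\ref{tab} lists the constants of Theorem~\ref{thm:opt}. The values in this section come from the formulas above, not from simulation.

\begin{table}[h]
\centering
\caption{Optimal constants for the frozen protocol.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$L$ & $G_*$ & $T_*/2$ & $\kappa$ & $\lim N^{2/3}p$\\
\midrule
1 & 1.000 & 1.359 & 1.62 & 1.59\\
3 & 0.653 & 2.882 & 1.94 & 1.38\\
5 & 0.528 & 4.240 & 2.16 & 1.28\\
10 & 0.392 & 7.397 & 2.52 & 1.16\\
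\bottomrule
\end{tabular}
\end{table}

For $L=1$, the constant $e/2$ is about $4\%$ below the constant $1.4169$ of threshold ALOHA~\cite{yu}. The price is that paused sources must sense the channel, as the model of~\cite{source} already assumes. The two-term expansion falls below $1.4169N$ near $N=150$, and we claim no advantage for small networks.

Much of the gain needs no tuning of $p$ to $N$. For $L=1$, $H\sim N/q$ and $q+q^2>1$, Theorem~\ref{thm:phases}(i) gives
\[
\frac{\NAoI}{N}\to\frac12(1-p)^{-1/p}.
\]
This limit is $1.410$ at $p=0.07$ and $1.366$ at $p=0.01$.

\section{Summary}\label{sec:sum}
We asked how busy periods should count toward the pause in age-threshold CSMA. For fixed $L$, large $N$ and the infinite-horizon AoI, they should not count at all.

For $b=0$, we obtained the exact stationary law and throughput, separate collapse thresholds for age and throughput, and the optimal AoI $T_*N/2+\kappa N^{1/3}+O(N^{1/6})$. For $1\le b\le L$, we proved that the optimal AoI exceeds $T_*N/2$ by a term of order $N$. The constant in that lower bound is far from sharp, and the exact leading constant for $b=L\ge2$ remains open.

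\end{document}
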